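\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\fA}{\mathfrak A}
\newcommand{\fB}{\mathfrak B}
\newcommand{\pt}[1]{\mathsf{#1}}

\title{On the Limits of Lexical Invariant Architectures:\\ Order-Invariant First-Order Logic Has No Effective Syntax}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A model that reads hashed features is lexical invariant if its answer does not depend on the hashing function. For example, ``some two nodes have the same feature'' is invariant, while ``the node with the smallest feature is isolated'' is not. We ask whether there is a most expressive lexical invariant \emph{architecture}: a computably enumerable family of invariant networks that computes everything an invariant network can compute. Our networks have fixed depth and arbitrary order, and use arithmetic, thresholds and max pooling. For multisets such an architecture exists, and it only needs truncated counts. For graphs we prove that none exists. Every candidate misses a graph property that a message passing network with global pooling computes invariantly from distinct node identifiers. In logical terms, order-invariant first-order logic has no effective syntax. This is the first-order analogue of Gurevich's conjecture that no logic captures polynomial time, and the proof uses no unproved assumption.
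\end{abstract}

\section{Introduction}
When the features of a data set are anonymized by hashing, a model should give the same answer for every hashing function. Zhang~\cite{zhang} calls this lexical invariance and asks how to design expressive models that have it. He characterizes the most expressive invariant \emph{functions}: they factor injectively through the multiset of counts, or, for graphs, through the adjacency matrix and the matrix of feature equalities. This leaves the design problem open. A network may profit from comparing hash values and still reach an answer that does not depend on them. Soeteman, Benedikt, Grohe and ten Cate~\cite{soeteman} study this extra power for graph neural networks with node identifiers. One would like an architecture that is invariant by construction and gives up none of it.

Distinct hash values amount to an arbitrary linear order on the nodes, so the problem has a classical counterpart. A sentence is \emph{order-invariant} if it may mention a linear order, but its truth in a finite structure never depends on the order chosen. Order-invariant least fixed-point logic expresses exactly the polynomial-time properties. Whether it has an effective syntax is the question of Chandra and Harel~\cite{chandra}, and Gurevich~\cite{gurevich} conjectured that no logic captures these properties. Our networks lead to the same question for order-invariant \emph{first-order} logic.

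That logic is strictly stronger than first-order logic, by an example of Gurevich, and invariance of a sentence is undecidable (see~\cite{libkin}). Undecidability does not answer the question. For instance, preservation under homomorphisms is also undecidable, yet it has an effective syntax~\cite{rossman}. The main general upper bound is the locality theorem of Grohe and Schwentick~\cite{gs}. On words and trees~\cite{bs}, and on structures of bounded tree-depth~\cite{eeh}, the logic collapses to first-order logic and so has an effective syntax. Work on bounded-degree graphs treats weaker invariant logics~\cite{grange,aoki,gg}. To our knowledge, the question for all finite graphs was open.

We answer it negatively in Theorem~\ref{thm:graph} and Corollary~\ref{cor:logic}. Two ideas in the proof are borrowed. We twist pairs of interchangeable elements, as do Cai, F\"urer and Immerman~\cite{cfi} and Gurevich and Shelah~\cite{multipede}, and we call these elements feet after the latter. Lemma~\ref{lem:twist} is an effective variant of the argument of~\cite{gs}, which we prove in full because we need a computable radius.

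\section{Architecture Theory of Multisets}
We begin with the model, which serves for both multisets and graphs. An input is a pair $(A,X)$, where $A$ is the adjacency matrix of a simple graph on $n\ge1$ nodes and $X$ lists the node features. Features are strings, which we identify with natural numbers.

\begin{definition}\textbf{(network, architecture)}~
\emph{Terms} are built from rational constants, features $X[i]$, entries $A_{ij}$ and entries $I_{ij}$ of the identity matrix, where $i,j$ are node variables. The operations are addition, multiplication, pooling $\max_i$ over all nodes, and the function $\mathrm{step}$, which is $1$ on positive numbers and $0$ elsewhere. A \emph{network} is a term without free variables. It \emph{accepts} an input if its value is positive. A \emph{multiset network} does not mention $A$.

A network is \emph{lexical invariant} if acceptance is unchanged when an injective hashing function $\sigma$ is applied to all features. An \emph{architecture} is a computably enumerable set of networks. It is a \emph{most expressive lexical invariant architecture} if all its members are lexical invariant and every lexical invariant network accepts the same inputs as some member. For multisets, both conditions refer to multiset networks.
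\end{definition}

Since $\mathrm{ReLU}(z)=z\cdot\mathrm{step}(z)$, the model includes max-pooling ReLU networks on node tuples of any fixed length. A design of this kind gives an architecture by listing all depths, widths and rational weights. Each network handles inputs of all sizes and is automatically permutation invariant.

We write $\equiv_k$ for agreement on all first-order sentences of quantifier rank at most $k$, and we view words as labelled linear orders. We use the following standard facts~\cite{libkin}.
\begin{itemize}
\item Two structures are $\equiv_k$-equivalent exactly when Duplicator wins the $k$-round Ehrenfeucht--Fra\"iss\'e game on them.
\item Over a finite relational signature, the number of $\equiv_k$-classes, or \emph{$k$-types}, has a computable bound.
\item On words, $\equiv_k$ is compatible with concatenation, and $u^p\equiv_k u^{p+1}$ for $p\ge2^k$.
\end{itemize}
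By deleting a factor between two prefixes of the same type, every nonempty word can therefore be shortened to a $\equiv_k$-equivalent nonempty word of computably bounded length.

Let $i\prec j$ mean $X[i]<X[j]$. The next lemma is a simple effective case of the generic collapse known from constraint databases~\cite{bdlw}. Call $X$ \emph{$K$-spread} if its values are at least $K$ and $X[i]<X[j]$ implies $X[i]^K\le X[j]$.

\begin{lemma}\label{lem:translate}
From a first-order sentence over adjacency and $\prec$ one can compute a network that accepts exactly its models. From a network $N$ one can compute such a sentence $\varphi_N$ which, for some $K$, agrees with $N$ on all $K$-spread inputs.
\end{lemma}
\begin{proof}
For the first claim, use $\mathrm{step}(X[j]-X[i])$ for $i\prec j$, $1-z$ for negation, products for conjunction and $\max_i$ for $\exists i$.

For the second claim, consider a rational polynomial in the features of some node variables, and fix all comparisons between these features. After identifying equal features, the polynomial either vanishes or has a lexicographically leading monomial, where larger features have priority. For large $K$, the coefficient of that monomial gives the sign on $K$-spread inputs. So the sign is described by a computable quantifier-free formula in $\prec$.

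For each term $t(\bar\imath)$ we now compute finitely many formulas $\chi_a(\bar\imath,\bar\jmath)$ and polynomials $p_a(\bar\imath,\bar\jmath)$ in the features, with two properties on sufficiently spread inputs. For every $\bar\imath$, some choice of $a,\bar\jmath$ satisfies $\chi_a$; and every such choice has $p_a=t$. Atomic terms are immediate. For sums and products, combine the two lists using disjoint witness variables $\bar\jmath$. For $\mathrm{step}$, split each case by the sign of $p_a$. For $\max_i$, move $i$ to the witnesses and require that no other satisfying choice has a larger polynomial. This requirement is first-order by the preceding paragraph. Finally, $\varphi_N$ says that some satisfying choice has a positive polynomial. Only finitely many signs were used, so one $K$ suffices.
\end{proof}

For a multiset and a threshold $T$, let $n_j$ be the number of values that occur exactly $j$ times, for $1\le j<T$. Let $n_T$ be the number that occur at least $T$ times. The \emph{$T$-truncated counts} are the numbers $\min(n_j,T)$.

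\begin{theorem}\label{thm:set}
A property of multisets is computed by a lexical invariant network if and only if, for some $T$, it depends only on the $T$-truncated counts. There is a most expressive lexical invariant architecture on multisets.
\end{theorem}
For example, the $2$-truncated counts of $\{a,b,c,d,d,d\}$ are $(2,1)$. The theorem is essentially a case of the known collapse on trees~\cite{bs}, and we include it for contrast with graphs.

\begin{proof}
For the ``if'' direction, each value of the truncated counts is described by a first-order sentence that only tests equality of nodes and of features. The networks for all disjunctions of these sentences, over all $T$, form a lexical invariant architecture.

For the ``only if'' direction, let $N$ be lexical invariant. An increasing hashing function makes any input $K$-spread, so $N$ agrees with $\varphi_N$ on all inputs. Let $k$ be the rank of $\varphi_N$ and put $T=2^k$. Hash the input so that values with smaller counts come first, and record each value by its count, capped at $T$. This gives the word $1^{n_1}\cdots T^{n_T}$. Two multisets with the same truncated counts give $\equiv_k$-equivalent words. Duplicator's strategy lifts to the multisets, since matched values have equal counts or counts at least $k$. Hence $N$ answers alike on both, and the architecture above is most expressive.
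\end{proof}

\section{Architecture Theory of Graphs}
On graphs, the obstruction already appears when all features are distinct.

\begin{definition}\textbf{(identifier invariance, message passing)}~
A network is \emph{identifier invariant} if, on every graph, it gives the same answer for all assignments of pairwise distinct features. It then computes a property of graphs. A \emph{message passing network} starts from $h_i=X[i]$, applies finitely many layers
\[
h_i\leftarrow U\bigl(h_i,\ \max_j A_{ij}h_j,\ \max_j h_j\bigr),
\]
and outputs the first coordinate of $\max_i h_i$. Maxima of vectors are coordinatewise. Each layer has its own map $U$, built from rational constants, addition, multiplication and $\mathrm{step}$.
\end{definition}

Every lexical invariant network is identifier invariant. If $N$ is identifier invariant, then $\varphi_N$ is order-invariant and defines the same graph property, because every linear order is induced by $K$-spread features. Our main theorem is the following.

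\begin{theorem}\label{thm:graph}
Let $\mathcal A$ be an architecture whose members are all identifier invariant. Then some identifier invariant message passing network computes a graph property that no member of $\mathcal A$ computes. Consequently, there is no most expressive lexical invariant architecture on graphs.
\end{theorem}

We reduce from Post's correspondence problem. An instance $P$ is a pair of morphisms $g,h:\Delta^+\to\{0,1\}^+$ for a finite alphabet $\Delta$. A \emph{solution} is a nonempty word $w$ with $g(w)=h(w)$. Solvability is undecidable~\cite{post}, so the unsolvable instances are not computably enumerable.

The idea is to use $g(w)$ and $h(w)$ as two colors. If $P$ is unsolvable, the colors always differ, and this makes a certain test independent of the order. The test separates two structures $\fB_0$ and $\fB_1$. If $w$ is a solution, the colors coincide, and the resulting symmetry prevents every invariant sentence of a given rank from separating these structures. Such a sentence also confuses $w$ with some short word. A most expressive architecture would therefore let us certify unsolvability by finitely many evaluations.

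\paragraph{Pointer structures.}
A \emph{pointer structure} is a finite set with unary predicates and partial unary functions, called pointers. In games we treat pointers as binary relations. A \emph{local condition} on $x$ is a Boolean combination of statements ``$t(x)$ is defined'', ``$t(x)$ has predicate $Q$'' and ``$t(x)=t'(x)$'', where $t,t'$ are compositions of pointers. We use axioms of three forms:
\begin{enumerate}
\item[(i)] every element satisfies a given local condition;
\item[(ii)] exactly one element satisfies a given local condition;
\item[(iii)] every element with predicate $Q$ has exactly two $f$-preimages with predicate $Q'$.
\end{enumerate}
Below, each kind of element and each bit is a predicate, and each use of ``points to'' introduces pointers. The signature is finite.

We require two mutually inverse pointers $\pt{succ}$ and $\pt{pred}$. A \emph{start} is an element without $\pt{pred}$. Iterating $\pt{succ}$ from a start never repeats an element, and so traces a finite \emph{chain}. This lets us require that a pointer $f$ \emph{terminates} at $x$, meaning that some iterate of $f$ is undefined at $x$. We let $x$ point to a start which is a \emph{walker} with target $x$. A walker with target $y$ must have a successor exactly when $f(y)$ is defined, and that successor must be a walker with target $f(y)$. These axioms have form (i) and force termination. Conversely, if $f$ terminates, suitable walkers can be added.

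For an instance $P$, let $\alpha_P$ consist of the following axioms.
\begin{enumerate}
\item[(A1)] \emph{Cells and links.} There are four disjoint kinds of elements called cells, feet, links and strands. Each foot points to its cell, and each cell has exactly two feet. Each strand points to its link, and each link has exactly two strands, which point to each other. A link has a $\pt{tail}$ cell and a $\pt{head}$ cell. Each of its strands has a $\pt{tail}$ foot in the former and a $\pt{head}$ foot in the latter. The two strands have different tails and different heads. Every link is either \emph{plain} or \emph{special}.

\item[(A2)] \emph{Words.} Each foot points to a start. The bits along its chain form the \emph{word} of the foot. Each strand of a plain link points to a \emph{checker}, which points to the starts of the words of the strand's tail and head. Every checker points to two elements with equal bits. Either neither of the two has a successor, or both do and the checker's successor is a checker pointing to these successors.

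\item[(A3)] \emph{Root.} Exactly one cell is the root. It points to its two feet and to a \emph{block}, which points to the starts of their words. Every block points to two elements from which, for some $a\in\Delta$, the words $g(a)$ and $h(a)$ respectively can be read. Either both chains end exactly there, or the block's successor is a block pointing to the two elements that follow.

\item[(A4)] \emph{Parents.} Every cell except the root has a $\pt{parent}$ cell and points to a plain link that joins the two. Exactly one special link is the \emph{master}. Every other special link $e$ has a special link as its $\pt{parent}$. Each strand $s$ of such an $e$ points to a strand $s'$ of the parent and to two strands of plain links. One goes from $\pt{tail}(s)$ to $\pt{tail}(s')$, and the other from $\pt{head}(s)$ to $\pt{head}(s')$. The pointer $\pt{parent}$ terminates at all cells and links.

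\item[(A5)] \emph{Circuits.} Some cells and links are \emph{core}. Core links join core cells. A pointer $\pt{next}$, undefined on cells, permutes the core links, and another pointer stores its inverse. Each core link $e$ satisfies $\pt{head}(e)=\pt{tail}(\pt{next}(e))$. It has an $\pt{anchor}$, which is a special core link, and $\pt{anchor}(\pt{next}(e))=\pt{anchor}(e)$. If $e$ is special, it is its own anchor. If $e$ is plain, its parent is $\pt{next}(e)$.

\item[(A6)] \emph{Counter.} The core is closed under $\pt{succ}$ and $\pt{pred}$. The pointer $\pt{pred}$ terminates at all core elements, and exactly one of them is a start. All core elements are \emph{entries}. A pointer $\pt{up}$ maps every entry to an entry. On entries it commutes with $\pt{succ},\pt{pred},\pt{next},\pt{tail}$, and preserves whether each of these is defined. Entries have bits $\pt{val}$ and $\pt{carry}$, and may be \emph{pending} or \emph{marked}. An entry that is a start is pending and has carry $1$. For entries $x$, whenever the terms are defined,
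\[
\pt{val}(\pt{up}(x))=\pt{val}(x)\oplus\pt{carry}(x),\qquad
\pt{carry}(\pt{succ}(x))=\pt{val}(x)\wedge\pt{carry}(x).
\]
A pending entry is marked or has a pending successor. If an entry $x$ is marked, then $\pt{next}(x)$ exists and is marked, and $\pt{val}(\pt{tail}(x))=\pt{val}(\pt{tail}(\pt{next}(x)))$.
\end{enumerate}

Every cycle of $\pt{next}$ on core links contains a special link, because parents terminate. The anchors show that it contains only one. Thus the core links with a given anchor form a single closed walk with exactly one special link. We call it a \emph{circuit}.

Given a linear order on a model of $\alpha_P$, \emph{select} the smaller foot of each cell. A link is \emph{straight} if one of its strands joins two selected feet. Our test is
\[
\theta:\quad\text{some circuit consists of straight links only.}
\]

\begin{lemma}\label{lem:sound}
Let $P$ be unsolvable. In every model of $\alpha_P$ and for every linear order, $\theta$ holds if and only if the strands of the master join feet with equal words. In particular, $\theta$ does not depend on the order.
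\end{lemma}
\begin{proof}
By (A3), the root feet carry $g(w)$ and $h(w)$ for some nonempty $w$. These words differ. By (A2), strands of plain links join equal words. By (A4), plain links connect every cell to the root. So every cell has one $g$-foot and one $h$-foot, and plain links preserve these two colors. A special link either preserves or exchanges them, and by (A4) it behaves like its parent. Hence all special links behave like the master.

Let $S$ be the set of cells whose selected foot is the $g$-foot. Suppose first that the master exchanges colors. Along a straight circuit, membership in $S$ would change at the special link and nowhere else. This is impossible on a closed walk.

Suppose now that the master preserves colors. It suffices to find a circuit whose cells are all inside $S$ or all outside $S$. By (A6), the core is a single chain $x_1,\dots,x_q$. Read the bits $\pt{val}(\pt{up}^t(x_i))$ as a binary number, least significant bit first. It increases by $1$ modulo $2^q$ with each step of $t$. So for some $t$ these bits agree with the indicator of $S$ on the core cells. The pending bits force some $\pt{up}^t(x_i)$ to be marked. Then $\pt{next}(x_i)$ is defined, so $x_i$ is a link. The mark propagates around the image of its circuit under $\pt{up}^t$, and all cells of that circuit receive the same bit.
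\end{proof}

\paragraph{From pointer structures to networks.}
We encode a pointer structure $\fA$ as a simple graph $G(\fA)$. Each element becomes a node, colored by its set of predicates. Each pointer value $f(x)=y$ becomes a path $x,u,v,y$ through two new nodes, colored $(f,\mathrm{out})$ and $(f,\mathrm{in})$. We then number the colors $2,3,\dots$ and replace color $c$ by $c$ pendant leaves.

Let $\sim_k$ be the smallest equivalence relation such that $\fA\sim_k\fA'$ whenever $(\fA,<)\equiv_k(\fA',<')$ for some linear orders $<$ and $<'$.

\begin{lemma}\label{lem:network}
(a) If $\fA\sim_{k+1}\fA'$, then every order-invariant graph sentence of rank at most $k$ has the same value on $G(\fA)$ and $G(\fA')$.

(b) For every $P$ there is a message passing network $N_P$ with the following behavior on distinct features. It accepts exactly when the graph encodes a model of $\alpha_P$ in which $\theta$ holds for the order of the features.
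\end{lemma}
\begin{proof}
(a) A node of $G(\fA)$ is a pair of an element and a tag from a fixed finite set, where the nodes for $f(x)=y$ belong to $x$. Order these pairs lexicographically. If two ordered pointer structures are $\equiv_{k+1}$-equivalent, Duplicator wins $k$ rounds on their encodings by following her strategy and copying tags. The spare round ensures that the same pointers are defined at matched elements. Order invariance extends the conclusion to $\sim_{k+1}$.

(b) Give node $j$ the key $z_j=X[j]+1$, and compute $Z=1+\max_jz_j$. For any stored flag $b_j\in\{0,1\}$, pooling $b_jz_j$ and $b_j(Z-z_j)$ reveals the largest and smallest key among the flagged neighbors. Hence a node learns whether it has zero, one or several flagged neighbors. The same works globally. In particular, leaves recognize themselves. Now let every node repeatedly find the largest key among its remaining leaves, and let the leaf with that key retire. After a fixed number of layers, each non-leaf knows its color or knows that it has no valid color.

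The network can then check that the graph is an encoding:
\begin{itemize}
\item every non-leaf has a valid color, no two leaves are adjacent, and no two element nodes are adjacent;
\item an element node has at most one $(f,\mathrm{out})$ neighbor for each $f$;
\item the non-leaf neighbors of an $(f,\mathrm{out})$ node are exactly one element node and one $(f,\mathrm{in})$ node, and symmetrically.
\end{itemize}

In an encoding, three layers let $x$ fetch a stored nonnegative number from $f(x)$. Three layers also let $x$ take a maximum over its flagged $f$-preimages. Fetching keys and predicates evaluates any local condition, and global pooling then checks axioms of forms (i) and (ii). For form (iii), an element computes the smallest and largest key of its relevant preimages and checks that they exist and differ. Each preimage checks that its own key is one of the two.

This last step also tells each foot whether it is selected. Strands fetch these bits, and links learn whether they are straight. Each special core link then learns whether all core links anchored at it are straight. Global pooling evaluates $\theta$.
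\end{proof}

By Lemma~\ref{lem:sound}, $N_P$ is identifier invariant whenever $P$ is unsolvable.

\paragraph{The test structures.}
A cycle of length $t\ge2$ in a hypergraph consists of distinct vertices $v_1,\dots,v_t$ and distinct hyperedges $E_1,\dots,E_t$ with $v_i,v_{i+1}\in E_i$, indices taken modulo $t$. Erd\H{o}s and Hajnal~\cite{eh} proved that there are finite $m$-uniform hypergraphs of arbitrarily large girth and chromatic number. For $m\ge3$, let $H_m$ be a connected $m$-uniform hypergraph with no cycle of length at most $m$, in which every $2$-coloring of the vertices has a monochromatic hyperedge. We can find one by exhaustive search.

For $w\in\Delta^+$ and $b\in\{0,1\}$, define $\fB_b(m,w)$ as follows. All choices are made computably and depend only on $m$.
\begin{itemize}
\item The core cells are the vertices of $H_m$. Each hyperedge $E=\{v_1,\dots,v_m\}$ gives a circuit, with plain links $v_i\to v_{i+1}$ for $i<m$ and the special link $v_m\to v_1$.

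\item Each hyperedge also has a \emph{ladder} with cells $l_0,\dots,l_m$ and $r_0,\dots,r_m$. Here $l_0=v_m$ and $r_0=v_1$. The cells $l_m=l^*$ and $r_m=r^*$ are shared by all ladders, and the remaining cells are new. The links $l_i\to l_{i+1}$ and $r_i\to r_{i+1}$ are plain. The \emph{rungs} $l_i\to r_i$ are special. Rung $0$ is the special link of the circuit, and rung $m$ is the common master. The parent of rung $i<m$ is rung $i+1$.

\item The root is $r^*$. The plain links connect all cells, and the parents of cells follow a spanning tree of plain links.

\item Cell $c$ has feet $(c,0)$ and $(c,1)$, with their own chains spelling $g(w)$ and $h(w)$. The strands of a link $c\to c'$ join $(c,a)$ to $(c',a)$ if the link is plain, and to $(c',a\oplus b)$ if it is special. This determines the pointers between strands in (A4). We add a chain of checkers for each strand of a plain link, a block for each letter of $w$, and a separate chain of walkers for each termination requirement.

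\item The vertices of a connected graph can be listed so that consecutive ones are at distance at most $3$~\cite{sekanina}. List the core cells in this way, using core links as edges, and insert the core links with tail $c$ directly after $c$. This is the core chain. If its length is $q$, take $2^q$ rows of entries. Row $0$ is the core, and the other rows copy its pointers $\pt{succ},\pt{pred},\pt{next},\pt{tail}$. The pointer $\pt{up}$ moves cyclically to the next row. Row $t$ stores $t$ and the carries for adding $1$. It marks the links of one circuit whose cells have equal bits, and its entries are pending up to and including the first mark.
\end{itemize}
Both structures satisfy $\alpha_P$. If $P$ is unsolvable, Lemma~\ref{lem:sound} gives
\begin{equation}\label{eq:separate}
N_P\text{ accepts }G(\fB_0(m,w))\text{ and rejects }G(\fB_1(m,w))\qquad\text{for all }m\ge3,\ w\in\Delta^+.
\end{equation}

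\paragraph{Hiding a twist.}
A \emph{layering} of a relational structure is a map $\lambda$ from its elements to $\{0,1,2,\dots\}$ whose values on any related tuple differ by at most $1$.

\begin{lemma}\label{lem:twist}
From a finite relational signature and $k$ one can compute $r\ge1$ with the following property. Let $\fA,\fA'$ be finite structures on the same set with a common layering $\lambda$. Suppose that they agree on $\{\lambda\ge1\}$. Suppose also that a layer-preserving involution $\tau$ of $\{\lambda\le r\}$ is an isomorphism between their restrictions to that set. Then $\fA\sim_k\fA'$.
\end{lemma}
\begin{proof}
We only use orders that list the layers in increasing order. Put $\rho=2^k$. The \emph{window} at $i$ is the ordered substructure on layers $i-\rho,\dots,i+\rho$, with predicates that record the offset $\lambda-i$. The \emph{window word} lists the $k$-types of the windows at $i=0,\dots,\max(r,\max\lambda)$. An empty window has a type of its own.

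We first show that two such ordered structures are $\equiv_k$-equivalent if their window words are $\equiv_{k+\rho}$-equivalent. Duplicator plays the layer of each chosen element in the game on the words. Thanks to the $\rho$ spare rounds, her answers preserve all differences of absolute value at most $\rho$. She also groups the chosen elements into clusters, each with its own game between two windows.

Suppose that in round $t$ Spoiler's element is within $2^{k-t}$ layers of an earlier element. It then joins that element's cluster, and Duplicator answers in that cluster's game. Otherwise it starts a new cluster, whose windows are centered at its layer and at the answer in the word game. These windows have the same $k$-type. Offsets within a cluster stay below $\sum_t2^{k-t}<\rho$, so all moves lie in the relevant windows. Both games preserve the offset from the earlier element, so they agree on the layer of each answer. By induction, after round $t$ different clusters are more than $2^{k-t}$ layers apart in both structures. At the end, no tuple of a relation other than the order meets two clusters. The cluster games preserve everything within a cluster, and the word game preserves the order between clusters. So Duplicator wins.

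Now fix an order $<$. For $F\subseteq\{1,\dots,r\}$, define $<_F$ as follows. On layer $i$, use $<$ if the number of $f\in F$ with $f>i$ is even, and use the image of $<$ under $\tau$ otherwise. Let $\mathfrak C_F$ be $(\fA,<_F)$ if $|F|$ is even, and $(\fA',<_F)$ if $|F|$ is odd. Assume that $F$ consists of multiples of $4\rho$. Then $(i-\rho,i+\rho]$ contains at most one $f\in F$. We claim that the window of $\mathfrak C_F$ at $i$ is isomorphic to the window of $(\fA,<_{\{f\}})$ at $i$ if there is such an $f$, and to that of $(\fA,<)$ if there is none.

If $i\le\rho$, all of $F$ lies above the window. The isomorphism is the identity for even $|F|$ and $\tau$ for odd $|F|$. If $i>\rho$, then $\fA$ and $\fA'$ agree on the window. When an even number of elements of $F$ exceed $i+\rho$, use the identity. When an odd number do, the window lies within layers $1,\dots,r$, where $\tau$ is an automorphism, and we use $\tau$. This proves the claim.

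Let $W$ be the word whose $i$th letter records the $k$-type of the window at $i$ in $(\fA,<)$, and in $(\fA,<_{\{i+s\}})$ for each $-\rho<s\le\rho$ with $1\le i+s\le r$. Its alphabet has computably bounded size. Let $(W,F)$ be $W$ with the positions in $F$ underlined. By the claim, the letters of the window word of $\mathfrak C_F$ are definable in $(W,F)$ by formulas of rank at most $\rho+1$. Put $k'=k+2\rho+1$. It now suffices to find $F,F'$ of different parity with $(W,F)\equiv_{k'}(W,F')$.

Put $p=2^{k'}$. Color each pair $a<a'$ of multiples of $4\rho$ in $[1,r]$ by the $k'$-type of the factor $W[a,a')$ with its first position underlined. This also determines the $k'$-type of the factor without underlining. By Ramsey's theorem, a computably large $r$ guarantees a homogeneous set $a_0<\dots<a_{2p+1}$. Take $F=\{a_0,\dots,a_{p-1}\}$ and $F'=F\cup\{a_p\}$. Let $e$ and $d$ be the factor $W[a_0,a_1)$ with and without underlining. For suitable words $u,v$,
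\[
(W,F)\equiv_{k'}u\,e^pd^{p+1}v\equiv_{k'}u\,e^{p+1}d^pv\equiv_{k'}(W,F').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:solution}
From $k$ one can compute $m(k)\ge3$ such that $\fB_0(m(k),w)\sim_k\fB_1(m(k),w)$ for every instance $P$ and every solution $w$ of $P$.
\end{lemma}
\begin{proof}
Take $r$ from Lemma~\ref{lem:twist} for our signature with one extra unary predicate, and put $m=m(k)=6r+3$.

\emph{Symmetries.} Every element of $\fB_0=\fB_0(m,w)$ lies \emph{over} a cell. A cell, its feet and their chains lie over that cell. A link, its strands and their checkers lie over the link's tail. Blocks lie over the root. A walker lies over the same cell as its target, and an entry over the same cell as the core element it copies. By construction, every pointer except $\pt{anchor}$ joins elements over cells that are at most three links apart.

Since $g(w)=h(w)$, the feet, word positions, strands and checkers over a cell come in pairs of \emph{twins}, one for each foot. Twins have the same predicates. Over any cell other than the root, exchanging all twins preserves the pointers between elements over that cell. If a pointer joins different cells and one of its ends has a twin, then both ends do, and the two cells are joined by a unique link. We say that the pointer \emph{runs along} that link. These pointers go
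\begin{itemize}
\item from a strand to its head foot;
\item from a checker to a position of the head word;
\item from a rung strand over $l_i$ to a strand over $r_i$ or over $l_{i+1}$.
\end{itemize}
All of them send twins to twins.

For a set $T$ of links, obtain $\fB[T]$ from $\fB_0$ by redirecting every pointer that runs along a link of $T$ to the twin of its target. This structure need not satisfy $\alpha_P$. We have $\fB_1(m,w)=\fB[T_1]$, where $T_1$ is the set of special links. For a set $Y$ of cells avoiding the root, let $\tau_Y$ exchange all twins over $Y$. Let $\partial Y$ be the set of links with exactly one end in $Y$. Then
\begin{equation}\label{eq:gauge}
\tau_Y\text{ is an isomorphism from }\fB[T]\text{ to }\fB[T\mathbin{\triangle}\partial Y].
\end{equation}

For a hyperedge $E$, let $C_E$ consist of rungs $0,\dots,m-1$ of its ladder and the link $l_{m-1}\to l^*$. These sets are disjoint, and their union is $T_1\mathbin{\triangle}\partial\{l^*\}$. By~\eqref{eq:gauge}, it suffices to prove
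\begin{equation}\label{eq:step}
\fB[T]\sim_k\fB[T\mathbin{\triangle}C_E]\qquad\text{for all }T\text{ and }E.
\end{equation}

\emph{Layers.} Fix $T$ and $E$. In both structures, delete the anchor pointers of the circuit of $E$, and give its links the extra predicate. The deleted pointers have a quantifier-free definition: they go from each link with this predicate to the special one among them. So it suffices to prove~\eqref{eq:step} for the modified structures, which still satisfy~\eqref{eq:gauge}.

Let $\Gamma$ be the graph in which two cells are adjacent if they are joined by a link or lie in a common hyperedge other than $E$. Let $d(c)$ be the distance in $\Gamma$ from $c$ to the ladder of $E$. Put the elements over $c$ in layer $\lceil d(c)/3\rceil$. Every remaining pointer joins cells at distance at most $3$ in $\Gamma$, so this is a layering of both structures. They differ only within layer $0$.

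\emph{The two sides are far apart.} Let $\Gamma'$ be $\Gamma$ without the edges given by $C_E$. Split the ladder of $E$ into
\[
L=\{l_0,\dots,l_{m-1}\},\qquad R=\{r_0,\dots,r_m,l^*\}.
\]
We claim that $L$ and $R$ are at distance at least $m-1$ in $\Gamma'$. A shortest path between them has no inner vertex on this ladder. It must start at $l_0$ and end at $l^*$, $r^*$ or $r_0$. Reaching $l^*$ or $r^*$ from the core requires climbing a ladder, which takes $m$ steps.

So suppose that the path ends at $r_0$. It then avoids $l^*$ and $r^*$. An excursion from the core into the ladder of another hyperedge $E'$ would start and end in $E'$, and could be shortened. Thus the path stays in the core. If it uses only plain links of the circuit of $E$, its length is $m-1$. Otherwise, some segment between consecutive visits to $E$ has all its steps in other hyperedges. These hyperedges are distinct, since two steps in the same one would allow a shortcut. Together with $E$ they form a cycle of $H_m$, so the segment has at least $m$ steps. This proves the claim.

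\emph{The involution.} Let $Y$ be the set of cells within distance $3r$ of $L$ in $\Gamma'$. It avoids $R$, and hence the root. Layers $0,\dots,r$ consist of the elements over $V=\{c:d(c)\le3r\}$. A shortest path to the ladder uses no edge of $C_E$, so every cell of $V\setminus Y$ is within distance $3r$ of $R$ in $\Gamma'$. As $m-1>6r+1$, no edge of $\Gamma'$ joins $Y$ to $V\setminus Y$. Therefore the links of $\partial Y$ with both ends in $V$ are exactly those of $C_E$. By~\eqref{eq:gauge}, $\tau_Y$ restricts to an isomorphism between the two structures on layers $0,\dots,r$. Lemma~\ref{lem:twist} now gives~\eqref{eq:step}.
\end{proof}

No computable bound on the length of a shortest solution exists. However, we can replace a solution by a short word that need not be one.

\begin{lemma}\label{lem:short}
From $P$ and $k$ one can compute $\ell(P,k)$ such that, if $P$ is solvable, some nonempty word $w'$ of length at most $\ell(P,k)$ satisfies $\fB_0(m(k),w')\sim_k\fB_1(m(k),w')$.
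\end{lemma}
\begin{proof}
Choose $\ell(P,k)$ so that every word in $\Delta^+$ is $\equiv_{k+1}$-equivalent to one of at most this length. By Lemma~\ref{lem:solution}, it suffices to show that $w\equiv_{k+1}w'$ implies $\fB_b(m,w)\sim_k\fB_b(m,w')$.

Only the word positions, checkers and blocks depend on $w$. Each is a pair of a position $i$ of $w$ and a tag. The tag records the kind of element and, where applicable, its foot or strand and its offset within $g(w_i)$ or $h(w_i)$. The letter $w_i$ determines the available tags and their predicates. Pointers involving these elements are determined by tags and letters, and by whether the positions of $w$ are equal, consecutive or first.

Order the remaining elements first, in a fixed way, and then the pairs lexicographically. Duplicator copies remaining elements and tags, and follows her strategy on $w$ and $w'$. The spare round preserves being consecutive and being first, so she wins $k$ rounds.
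\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
Let $N$ be an identifier invariant network, and let $k$ be one more than the rank of $\varphi_N$. Say that $N$ \emph{certifies} $P$ if, for every nonempty $w$ of length at most $\ell(P,k)$,
\[
N\text{ accepts }G(\fB_0(m(k),w))\text{ and rejects }G(\fB_1(m(k),w)).
\]
This can be decided by finitely many evaluations of $N$, with any distinct features. So the instances certified by members of $\mathcal A$ form a computably enumerable set.

Since $\varphi_N$ is order-invariant, Lemmas~\ref{lem:short} and~\ref{lem:network}(a) show that no solvable instance is certified. The unsolvable instances are not computably enumerable. Hence some unsolvable $P$ is certified by no member of $\mathcal A$.

For this $P$, the message passing network $N_P$ is identifier invariant. By~\eqref{eq:separate}, every identifier invariant network that computes the same graph property certifies $P$. Thus no member of $\mathcal A$ computes that property.

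Finally, suppose that all members of $\mathcal A$ are lexical invariant. Let $N'$ accept exactly when the features are pairwise distinct and $N_P$ accepts. Distinctness is a first-order condition, so $N'$ can be written as a network. It is lexical invariant on all inputs, and no member of $\mathcal A$ accepts the same inputs.
\end{proof}

\section{Consequences}
We first restate the theorem in logical terms. An \emph{effective syntax} for order-invariant first-order logic is a computably enumerable set of order-invariant sentences that contains an equivalent of every order-invariant sentence. Any equally expressive language with a decidable grammar and a computable translation into order-invariant sentences would provide one.

\begin{corollary}\label{cor:logic}
Order-invariant first-order logic on finite graphs has no effective syntax.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:translate}, a computably enumerable set of order-invariant sentences becomes an architecture of identifier invariant networks. Let $N$ be the network given by Theorem~\ref{thm:graph}. Then $\varphi_N$ is order-invariant and is equivalent to no sentence of the set.
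\end{proof}

One might hope to replace invariance by construction with a separate proof of invariance for each network. This fails too.

\begin{corollary}
Let $\mathcal T$ be a consistent, computably axiomatized theory containing Peano arithmetic. There is a lexical invariant network such that $\mathcal T$ proves lexical invariance for no network accepting the same inputs.
\end{corollary}
\begin{proof}
A failure of invariance is witnessed by two finite evaluations, so $\mathcal T$ proves it. By consistency, the networks that $\mathcal T$ proves invariant really are invariant. They form an architecture, and Theorem~\ref{thm:graph} applies.
\end{proof}

Products and discontinuous activations are not the cause of the obstruction. Write $\varphi_{N_P}$ in negation normal form, replace $\neg(i\prec j)$ by $i=j\vee j\prec i$, and conjoin $\forall i,j\,(i=j\vee i\prec j\vee j\prec i)$. Represent truth by positivity. Use $\mathrm{ReLU}(X[j]-X[i])$ for $i\prec j$, the $0/1$ values of the other literals, and minima and maxima for connectives and quantifiers. The result accepts the same inputs as $N'$, and uses only affine maps, ReLU and max pooling on node tuples. So this smaller class of networks has no most expressive lexical invariant architecture either.

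Our results concern exact invariance on graphs of all sizes. They do not cover sum pooling, for which Lemma~\ref{lem:translate} fails, and they do not settle Gurevich's conjecture for polynomial time.

\end{document}
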